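# The Iteration Complexity of SUDA–Muon: Matching Bounds for Fully Decentralized Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

SUDA–Muon combines momentum, gradient tracking and matrix polarization with an interchangeable communication backbone. Zhang, Kong, Geng and Huang proved that it converges at rate $K^{-1/4}$ with a graph-free leading term. We show that it reaches nuclear-norm stationarity $\epsilon$ on $N$ agents in
$$
O\left(\frac{L\Delta}{\epsilon^2}\left[\frac{\nu^2}{N\epsilon^2}+\frac{\nu}{\epsilon}\sqrt{\frac{\kappa}{N}}+1+\tau+\Gamma\right]\right)
$$
iterations, apart from initialization terms. Here $\nu$ is the noise level, $\tau$ and $\kappa$ are mixing sums of the network, and $\Gamma$ is the gain of the backbone. The bound removes a factor of the matrix dimension from the original theorem. For plain gossip, it reduces the network term in the latest DeMuon analysis from $\tau^2$ to $\tau$.

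For large matrices and small $\epsilon$, we prove a lower bound that matches every term up to logarithms. It holds for every stable backbone, every stepsize and momentum parameter, and every positive definite vertex-transitive mixing matrix. Consequently, ED/D² and EXTRA can be slower than gradient tracking by a factor of nearly $\sqrt N$. Linear speedup on a ring begins after $\widetilde\Theta(N^5)$ iterations, compared with $N^9$ from the best previous bound.

## 1 Introduction

In decentralized learning, agents train a common model while exchanging messages only with their neighbors. Muon [1] is hard to analyze in this setting because each agent replaces its search direction by a polar factor. This operation ignores scale, so an arbitrarily small disagreement between two gradient estimates can produce two very different steps.

We study the problem
$$
\min_{X\in\mathbb R^{m\times n}} f(X)=\frac1N\sum_{i=1}^N f_i(X),
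$$
where agent $i$ observes stochastic gradients of $f_i$. Write $r=\min\{m,n\}$, and let $\chi$ be the inverse spectral gap of the mixing matrix.

Zhang et al. [2] introduced SUDA–Muon, a template whose backbone can be ED/D², EXTRA or gradient tracking. Their main result [2, Proposition 4] confines the topology to lower-order terms. It gives a network factor of order $r\chi^2$ for all three backbones. For the gossip backbone, He et al. [3] removed the dimension factors, but their network factor is still quadratic in the mixing time. Neither paper gives a lower bound for its algorithm. Three questions remain.

- **Q1:** Must the costs of tracking and consensus multiply?
- **Q2:** How many iterations does the best tuning need on a given network?
- **Q3:** Can the backbone change the order of this complexity, and when does linear speedup begin?

Our contributions address them in turn.

- **C1:** The two costs add. Theorem 1 proves this for the unmodified algorithm under the assumptions of [2], with every stable backbone. Its noise term uses the whole spectrum of the mixing matrix. This answers Q1.
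- **C2:** Theorem 2 matches the resulting complexity, up to logarithms, on each positive definite vertex-transitive network. It covers all constant tunings when the matrices are large and $\epsilon$ is small. This answers Q2 in that setting.
- **C3:** ED/D² and EXTRA lose a power of $N$ even on bounded-degree expanders, whereas gossip and gradient tracking lose only logarithms (Proposition 1). On lazy vertex-transitive networks, all four have transient time $\widetilde\Theta(N\kappa^2)$ (Corollary 2). This answers Q3.

The table compares iteration counts in units of $L\Delta/\epsilon^2$. We optimize the stepsize and momentum in each earlier bound, and omit initialization terms and the eigenvector condition numbers in [2]. For Frobenius variance $\sigma^2$, the noise level is $\nu=\sqrt r\,\sigma$. One always has $\kappa/N\le\chi$.

| Analysis | Statistical term | Mixed term | Network term |
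|---|---|---|---|
| SUDA–Muon [2] | $r\nu^2/(N\epsilon^2)$ | $r\chi\,\nu/\epsilon$ | $r\chi^2$ |
| DeMuon [3], where $\Gamma=\tau$ | $\nu^2/(N\epsilon^2)$ | $\sqrt\chi\,\nu/\epsilon$ | $(1+\tau)^2$ |
| This paper | $\nu^2/(N\epsilon^2)$ | $\sqrt{\kappa/N}\,\nu/\epsilon$ | $1+\tau+\Gamma$ |

## 2 Related Work

### 2.1 Muon and Normalized Methods in Centralized Training

The descent argument for normalized momentum comes from Cutkosky and Mehta [4], who also illustrate how skewed noise biases a normalized step. Hübler et al. [5] and Zhang and Lin [6] prove oracle lower bounds in Muon's geometry. Tao et al. [7] give matching bounds for tuned centralized Muon, using rotating gradients that cancel in the momentum buffer. Our Lemma 5(iii) uses the same kind of cancellation. The optimality of the statistical term is therefore expected from earlier work. The new content of our lower bound is its dependence on the network and the backbone.

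### 2.2 Decentralized Optimization and Topology Dependence

The SUDA template is due to Alghunaim and Yuan [8]. Full-spectrum bounds for decentralized SGD appear in [9], and an exact propagation analysis of gradient tracking appears in [10]. Noisy consensus is related to Kemeny's constant in [11].

Measuring peak gain by the absolute sum of an impulse response is classical in control theory. Hansson and Tegling [12] use the infinity norm to study second-order consensus protocols. We show that such a gain governs the stationarity of the *averaged* Muon iterate.

Methods with several gossip rounds per update attain better spectral-gap dependence in Euclidean geometry [13, 14]. They lie outside the template studied here, and our lower bound does not apply to them.

### 2.3 Decentralized Muon

Yu et al. [15] combine momentum and tracking with Euclidean normalization. DeMuon [3] and SUDA–Muon [2] use the polar factor and are the closest works. We take the descent inequality and the idea of transverse noise from [2]. The row-sum mixing coefficient comes from [3], which also treats nonsymmetric mixing matrices.

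## 3 Problem Formulation and Algorithm

### 3.1 Problem Setup

The operator, nuclear and Frobenius norms on $\mathbb R^{m\times n}$ are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. For a stack $\mathbf Z=(Z_1,\dots,Z_N)$ with average $\bar Z$, put
$$
|\mathbf Z|^2=\frac1N\sum_i\|Z_i\|^2,\qquad |\mathbf Z|_*^2=\frac1N\sum_i\|Z_i\|_*^2 .
$$
An $N\times N$ matrix $Q$ acts on the agent index. Its spectral norm is $\|Q\|_2$, and its largest absolute row sum is $\|Q\|_\infty$. Let $J=\mathbf 1\mathbf 1^\top/N$. As in [2], the performance measure is
$$
\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar X^k)\|_* .
$$

### 3.2 Algorithm Description

Fix $\alpha>0$ and $\beta\in[0,1)$, and put $\theta=1-\beta$. For a reduced SVD $H=U\Sigma V^\top$, let $\operatorname{msgn}(H)=UV^\top$, with $\operatorname{msgn}(0)=0$. Let $\mathbf G^k$ collect the stochastic gradients at $\mathbf X^k$. Starting from $\mathbf Y^0=0$ and $\mathbf H^0=\mathbf M^0=\mathbf G^0$, SUDA–Muon iterates
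$$
\begin{aligned}
\mathbf M^{k+1}&=\beta\mathbf M^k+\theta\mathbf G^k,\\
\mathbf H^{k+1}&=W(\mathbf H^k+\mathbf M^{k+1}-\mathbf M^k),\qquad S_i^{k+1}=\operatorname{msgn}(H_i^{k+1}),\\
\mathbf X^{k+1}&=A(C\mathbf X^k-\alpha\mathbf S^{k+1})-B\mathbf Y^k,\qquad \mathbf Y^{k+1}=\mathbf Y^k+B\mathbf X^{k+1}.
\end{aligned}\tag{1}
$$

A backbone is a triple of real polynomials with $A=a(W)$, $B^2=b(W)$ and $C=c(W)$. We call the following four backbones *standard*.

| Backbone | $a(w)$ | $c(w)$ | $b(w)$ |
|---|---|---|---|
| Gossip | $w$ | $1$ | $0$ |
| ATC-GT | $w$ | $w$ | $(1-w)^2$ |
| ED/D² | $w$ | $w$ | $1-w^2$ |
| EXTRA | $(1+w)/2$ | $(1+w)/2$ | $(1-w)/2$ |

The first is DeMuon, up to initialization. The other three are those of [2]. For EXTRA we read the square root in [2] as defining $B$, so that $B^2$ is a polynomial.

With $q=ac$, define polynomials $\rho_t$ and matrices $R_t$ by
$$
\hat\rho(x,w)=\sum_{t\ge0}\rho_t(w)x^t=\frac{a(w)(1-x)}{1-(1+q(w)-b(w))x+q(w)x^2},\qquad R_t=\rho_t(W)-J. \tag{2}
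$$

### 3.3 Assumptions

**Assumption 1 (Network and backbone).** The matrix $W$ is symmetric and doubly stochastic, with eigenvalues $w_1=1,w_2,\dots,w_N$ and $\lambda=\max_{j\ge2}|w_j|\in(0,1)$. The matrices $A$ and $C$ are doubly stochastic, $b(1)=0$, and $\sum_t\|R_t\|_2<\infty$.

The summability condition follows from the stability condition in [2]. We write $P=W-J$ and $\chi=1/(1-\lambda)$.

**Assumption 2 (Smoothness and initial gap).** For all $i,X,Y$, we have $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|$. The initial stack is deterministic, and $f(\bar X^0)-\inf f\le\Delta$.

**Assumption 3 (Oracle).** Given the past, the errors $\Xi_i^k=G_i^k-\nabla f_i(X_i^k)$ are centered and independent across agents. Their conditional second moments are at most $\nu^2$ in some fixed inner-product norm $\|\cdot\|_{\mathcal H}\ge\|\cdot\|_*$.

The Frobenius variance bound $\sigma^2$ of [2] is the case $\|\cdot\|_{\mathcal H}=\sqrt r\|\cdot\|_F$ and $\nu=\sqrt r\sigma$. The condition $\mathbb E[\Xi^\top\Xi]\preceq\Sigma^2$ of [3] is covered by $\|Z\|_{\mathcal H}^2=\operatorname{tr}(\Sigma)\|Z\Sigma^{-1/2}\|_F^2$ and $\nu=\|\Sigma\|_*$. A singular $\Sigma$ is handled by a limit.

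## 4 Theoretical Analysis and Structural Consequences

We state the results first. Subsections 4.2–4.4 prove them, and Subsections 4.5 and 4.6 apply them to specific backbones and graphs. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on the polynomials $a,b,c$.

### 4.1 Statement of Main Results

For symmetric $Q$, let $\|Q\|_\diamond=\min\{\|Q\|_\infty,\sqrt r\|Q\|_2\}$. Define
$$
\tau=\sum_{t\ge1}\|P^t\|_\diamond,\qquad \Gamma=\sum_{t\ge0}\|R_t\|_\diamond,\qquad \kappa=\sum_{j\ge2}\frac{w_j^2}{1-w_j^2}.
$$
Since $\|Q\|_2\le\|Q\|_\infty\le\sqrt N\|Q\|_2$, we have $\|Q\|_\diamond=\|Q\|_\infty$ when $r\ge N$. Together with $\|P^t\|_\infty\le2$, the same inequalities give
$$
\chi\le1+\tau\lesssim\chi\log N. \tag{3}
$$
The initialization enters through $d_0=|(I-J)\mathbf X^0|$ and $\zeta=|(\nabla f_i(\bar X^0)-\nabla f(\bar X^0))_i|_*$.

**Theorem 1 (Upper bound).** Under Assumptions 1–3, for all $\alpha,\beta,K$,
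$$
\mathcal E_K\le\frac{\Delta}{\alpha K}+2L\alpha\Big(\frac1\theta+\tau+\Gamma+2\theta\tau\Gamma\Big)+2\nu\sqrt{\frac{\theta+4\theta^2\kappa}{N}}+\frac{2I_0}{K}, \tag{4}
$$
where
$$
I_0=\tau(\zeta+2\nu)+\frac{\nu}{\theta\sqrt N}+(1+2\theta\tau)\Big(\frac1\theta+\Gamma\Big)Ld_0 .
$$

The product $\tau\Gamma$ carries a factor $\theta$. Under the schedule $\alpha\propto K^{-3/4}$, $\theta\propto K^{-1/2}$ of [2], it appears at order $K^{-5/4}$. In [2] and [3], the corresponding product appears at order $K^{-3/4}$.

**Corollary 1 (Complexity).** Put
$$
K_0=\frac{L\Delta}{\epsilon^2},\qquad \Lambda=\frac{\nu^2}{N\epsilon^2}+\frac{\nu}{\epsilon}\sqrt{\frac\kappa N}+1+\tau+\Gamma .
$$
Choose $\theta=1/(144\Lambda)$ and $\alpha=\epsilon\theta/(16L)$. Then $\mathcal E_K\le\epsilon$ once $K$ exceeds a universal constant times
$$
\Lambda\Big(K_0+\frac{\zeta+\nu+Ld_0}{\epsilon}\Big).
$$

For the converse, let $\mathfrak F$ be the class of instances satisfying Assumptions 2 and 3 with Frobenius variance at most $\sigma^2$, $\mathbf X^0=0$ and $\zeta\le\sqrt{L\Delta}$. Thus $\nu=\sqrt r\sigma$. Call $W$ *vertex-transitive* if the permutations of the agents that preserve $W$ act transitively.

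**Theorem 2 (Matching lower bound).** For each backbone there are constants $c_0,C_0>0$ with the following property. Let Assumption 1 hold, with $W$ positive definite and vertex-transitive. Let $T\ge1$ be an integer such that
$$
\sum_{t\ge T}\|R_t\|_\infty\le\frac16\sum_{t\ge0}\|R_t\|_\infty ,
$$
and put $\ell=\log(3NT\Lambda)$. Suppose that
$$
r>NT,\qquad K_0\ge C_0(T+\Gamma)\ell^2. \tag{5}
$$
If a triple $(\alpha,\beta,K)$ achieves $\mathcal E_K\le\epsilon$ on every instance in $\mathfrak F$, then
$$
K\ge c_0\,K_0\Lambda/\ell^5 .
$$

When also $\nu\epsilon\le L\Delta$, the optimally tuned complexity is therefore $\widetilde\Theta(K_0\Lambda)$. The noise level may be zero, so the theorem includes regimes in which the network term dominates.

### 4.2 Basic Properties of Mixing and Polarization

**Lemma 1 (Mixing).** For symmetric $Q$, we have $|Q\mathbf Z|\le\|Q\|_\diamond|\mathbf Z|$ and $|Q\mathbf Z|_*\le\|Q\|_\diamond|\mathbf Z|_*$.

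*Proof.* In either matrix norm, $\|(Q\mathbf Z)_i\|\le\sum_j|Q_{ij}|\|Z_j\|$. The symmetric matrix $(|Q_{ij}|)$ has spectral norm at most $\|Q\|_\infty$. For the other term in the minimum, pass to the Frobenius norm and back, which costs a factor $\sqrt r$ in total. ∎

**Lemma 2 (Backbone response and descent).** The iterates satisfy
$$
\mathbf X^{k+1}=\rho_k(W)C\mathbf X^0-\alpha\sum_{t=0}^k\rho_t(W)\mathbf S^{k+1-t}. \tag{6}
$$
Consequently, $\bar X^{k+1}=\bar X^k-\alpha\bar S^{k+1}$ and $|(I-J)\mathbf X^{k+1}|\le\alpha\Gamma+\|R_k\|_\diamond d_0$. Moreover,
$$
\mathcal E_K\le\frac{\Delta}{\alpha K}+\frac{L\alpha}2+\frac2K\sum_{k<K}\mathbb E\big|(H_i^{k+1}-\nabla f(\bar X^k))_i\big|_* . \tag{7}
$$

*Proof.* We have $B\mathbf Y^k=B^2\sum_{s=1}^k\mathbf X^s$. Hence, as formal power series,
$$
\Big(I-xAC+\frac{x}{1-x}B^2\Big)\sum_{k\ge0}x^k\mathbf X^{k+1}=A\Big(C\mathbf X^0-\alpha\sum_{k\ge0}x^k\mathbf S^{k+1}\Big).
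$$
This is (6). The two consequences follow from $\rho_t(1)=1$, $|\mathbf S^k|\le1$, $\|C\|_\infty=1$ and Lemma 1.

Inequality (7) follows as in [2, Proposition 2]. Duality gives $\langle G,\operatorname{msgn}H\rangle\ge\|G\|_*-2\|G-H\|_*$. Smoothness gives
$$
f(\bar X^{k+1})\le f(\bar X^k)-\alpha\langle\nabla f(\bar X^k),\bar S^{k+1}\rangle+L\alpha^2/2 .
$$
Combine the two, sum over $k$, and bound the mean over agents by the root mean square. ∎

### 4.3 Proof Ingredients and Proof of the Upper Bound

#### Momentum and Tracking as One Filter

The recursions for $\mathbf M$ and $\mathbf H$ in (1) are linear in the gradient sequence. We may therefore feed them any input $(\mathbf U^k)$ in place of $(\mathbf G^k)$. Unrolling gives
$$
\begin{aligned}
\mathbf M^{k+1}&=\beta^k\mathbf U^0+\theta\sum_{s=1}^k\beta^{k-s}\mathbf U^s,\\
\mathbf H^{k+1}&=J\mathbf M^{k+1}+P^{k+1}\mathbf U^0+\sum_{s=1}^kP^{k+1-s}(\mathbf M^{s+1}-\mathbf M^s).
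\end{aligned}\tag{8}
$$

**Lemma 3 (Small inputs and slow inputs).**

(i) Put $\mathcal U=|\mathbf U^0|_*/\theta+\sum_{k=1}^{K-1}|\mathbf U^k|_*$. Then
$$
\sum_{k<K}|J\mathbf H^{k+1}|_*\le\mathcal U,\qquad \sum_{k<K}|(I-J)\mathbf H^{k+1}|_*\le2\theta\tau\,\mathcal U .
$$

(ii) If $|\mathbf U^k-\mathbf U^{k-1}|_*\le\eta$ for all $k\ge1$, then
$$
|\mathbf H^{k+1}-J\mathbf U^k|_*\le\eta(\beta/\theta+\tau)+\|P^{k+1}\|_\diamond|(I-J)\mathbf U^0|_* .
$$

*Proof.* (i) The first line of (8) gives $\sum_{k<K}|\mathbf M^{k+1}|_*\le\mathcal U$. Since $\mathbf M^{s+1}-\mathbf M^s=\theta(\mathbf U^s-\mathbf M^s)$,
$$
|\mathbf U^0|_*+\sum_{s=1}^{K-1}|\mathbf M^{s+1}-\mathbf M^s|_*\le2\theta\,\mathcal U .
$$
Now apply Lemma 1 to the second line of (8) and sum over $k$.

(ii) We have $\mathbf U^k-\mathbf M^k=\mathbf U^k-\mathbf U^{k-1}+\beta(\mathbf U^{k-1}-\mathbf M^{k-1})$. By induction, $|\mathbf U^k-\mathbf M^k|_*\le\eta/\theta$. Hence $|\mathbf U^k-\mathbf M^{k+1}|_*\le\beta\eta/\theta$ and $|\mathbf M^{k+1}-\mathbf M^k|_*\le\eta$. Insert these bounds in (8). ∎

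When $\mathbf U^0=0$, the output is $\mathbf H^{k+1}=\sum_{t<k}h_t(W)\mathbf U^{k-t}$, where
$$
\sum_{t\ge0}h_t(w)x^t=\frac{\theta w(1-x)}{(1-\beta x)(1-wx)},\qquad h_t(w)=\theta w^{t+1}-\theta^2\sum_{s=0}^{t-1}\beta^{t-1-s}w^{s+1}. \tag{9}
$$
In particular, $h_t(1)=\theta\beta^t$.

**Lemma 4 (Noise gain).** For $w\in(-1,1]$,
$$
\sum_th_t(w)^2=\frac{2\theta^2w^2}{(1+\beta)(1+w)(1-\beta w)} .
$$
This is at most $1$ for $w\in[0,1]$. Also, $\sum_t\|h_t(W)\|_F^2\le\theta+4\theta^2\kappa$.

*Proof.* The case $w=1$ is a geometric series, whose sum is at most $\theta$. For $|w|<1$, let $e_t$ be the coefficients of $1/((1-\beta x)(1-wx))$. Summing geometric series gives
$$
\Big(\sum_te_t^2,\ \sum_te_te_{t+1}\Big)=\frac{(1+\beta w,\ \beta+w)}{(1-\beta^2)(1-w^2)(1-\beta w)} .
$$
The required sum is $2\theta^2w^2$ times the difference of these two numbers. The two bounds follow from $1-\beta w\ge\theta$ and $(1+\beta)(1-\beta w)\ge(1-w)/2$, respectively. ∎

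#### Proofs of Theorem 1 and Corollary 1

Split the gradient sequence as $\mathbf G^k=\mathbf D^k+\mathbf E^k+\boldsymbol\Xi^k$, where
$$
D_i^k=\nabla f_i(\bar X^k),\qquad E_i^k=\nabla f_i(X_i^k)-\nabla f_i(\bar X^k).
$$
We bound the contribution of each part to the sum in (7).

**Step 1: the slow part.** We have $|\mathbf D^k-\mathbf D^{k-1}|_*\le L\alpha$, and every block of $J\mathbf D^k$ equals $\nabla f(\bar X^k)$. By Lemma 3(ii), the output of $\mathbf D$ minus this target contributes at most
$$
KL\alpha(\beta/\theta+\tau)+\tau\zeta .
$$

**Step 2: the consensus part.** Smoothness gives $|\mathbf E^k|_*\le L|(I-J)\mathbf X^k|$. By Lemmas 2 and 3(i), the output of $\mathbf E$ contributes at most
$$
(1+2\theta\tau)L\big(K\alpha\Gamma+(\theta^{-1}+\Gamma)d_0\big).
$$
Treating $\mathbf E$ as a small input, instead of bounding its increments, is what places the factor $\theta$ in front of $\tau\Gamma$.

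**Step 3: the noise.** The initial error $\boldsymbol\Xi^0$ produces the network mean $\beta^k\bar\Xi^0$. Its disagreement is controlled by Lemma 3(i). Its expected contribution is therefore at most $\nu/(\theta\sqrt N)+2\tau\nu$.

The later errors are orthogonal across agents and times in the mean-square $\mathcal H$ inner product. By Lemma 4 and Jensen's inequality, they contribute at most $K\nu\sqrt{(\theta+4\theta^2\kappa)/N}$.

Insert these bounds in (7), and use $L\alpha/2+2L\alpha\beta/\theta\le2L\alpha/\theta$. This proves (4).

With the parameters of Corollary 1, the second and third terms of (4) are each at most $\epsilon/4$. Furthermore, $\Delta/\alpha=2304\,\epsilon K_0\Lambda$ and $I_0=O(\Lambda(\zeta+\nu+Ld_0))$. The corollary follows. ∎

### 4.4 Proof of the Lower Bound

Throughout this subsection, the hypotheses of Theorem 2 hold, and $(\alpha,\beta,K)$ achieves $\mathcal E_K\le\epsilon$ on $\mathfrak F$. Each construction imposes a constraint on this triple. The constant $C_0$ is chosen last.

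By transitivity, the rows of any polynomial in $W$ are permutations of one another. Since $r>N$, we have $\Gamma=\sum_t\|R_t\|_\infty$. We will also use
$$
\sum_{k=0}^{k'-1}|\sin\omega k|\ge\sum_{k=0}^{k'-1}\sin^2\omega k\ge\frac{k'}2-\frac1{2\sin\omega}\ge\frac{k'}4\qquad(0<\omega\le1,\ k'\omega\ge3). \tag{10}
$$

#### Homogeneous Instances

Let $r'=\lfloor r/3\rfloor\ge1$. For $y\in\mathbb R^3$, let $\iota(y)$ be $I_{r'}\otimes y^\top$, padded with zeros to size $m\times n$. For $y\ne0$, it has $r'$ nonzero singular values, all equal to $\|y\|_2$.

Given an $L$-smooth scalar function $\varphi$, set
$$
f_i(X)=\varphi\big(\langle\iota(e_1),X\rangle/r'\big)\quad\text{for every } i .
$$
Use oracle errors $\iota(\xi)/r'$ with $\mathbb E\|\xi\|_2^2\le\nu_0^2$, where $\nu_0=\nu/3$. This instance belongs to $\mathfrak F$ whenever $\varphi(0)-\inf\varphi\le\Delta$.

On this instance, (1) reduces to the same recursion in $\mathbb R^3$, with gradients $\varphi'e_1+\xi$ and Euclidean normalization. Write $x_i^k$ for the first coordinate of agent $i$. Then
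$$
\|\nabla f(\bar X^k)\|_*=|\varphi'(\bar x^k)|,\qquad |x_i^k-\bar x^k|\le\alpha\Gamma .
$$
Without noise, all agents coincide and $H_i^k=M_i^k$.

For $g\le\sqrt{L\Delta}$, the *ramp of slope $g$* has $\varphi'=g$ on $[-D,\infty)$, where $D=\Delta/(2g)$. To the left of $-D$, its derivative falls to zero at rate $L$ and then stays zero. Its initial gap is $gD+g^2/(2L)\le\Delta$. A run on the ramp agrees with the run on the linear function $gx$ as long as all $x_i^k\ge-D$.

**Lemma 5 (Stepsize and momentum).** We have (i) $\alpha(K-1)>\Delta/(4\epsilon)$, (ii) $L\alpha\le3\epsilon$, and (iii) $K\gtrsim K_0/\theta$. In particular, $K\ge K_0/12$.

*Proof.* All three instances are noiseless.

(i) Otherwise, the first $K$ iterates on the ramp of slope $2\epsilon$ stay in its linear part, and $\mathcal E_K=2\epsilon$.

(ii) Take $\varphi(x)=L(x-\eta)^2/2$ with $\eta$ small. The iterates lie in a finite subset of $\alpha\mathbb Z$ that does not depend on $\eta$. For all but finitely many $\eta$, the momentum therefore never vanishes, and every step has length $\alpha$. The gradient magnitudes at consecutive iterates then sum to at least $L\alpha$. Since $K\ge2$ by (i), we get $\mathcal E_K\ge L\alpha/3$.

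(iii) Put $g=10\epsilon$ and $\omega=L\alpha/(2g)<1$. If $\omega<30\theta$, then (i) proves the claim. Otherwise, let $\eta=3g\theta/\omega\le g/10$, and define an $L$-smooth function by
$$
\varphi'(x)=-g\sin\frac{Lx}{2g}-\min\Big\{\eta,\ \big(\eta-\tfrac L2(x-\alpha K)\big)_+\Big\}.
$$
Suppose that $x^s=\alpha s$ for $s\le k<K$. The scalar momentum is then
$$
M^{k+1}=-\eta-g\theta\sum_{s=1}^k\beta^{k-s}\sin\omega s .
$$
The sum has magnitude at most $2/|e^{\mathrm i\omega}-\beta|\le2/\sin\omega<3/\omega$. Thus $M^{k+1}<0$, and by induction $x^k=\alpha k$ throughout.

By (i), $K\omega\ge K_0/80\ge3$. Hence (10) gives $\mathcal E_K\ge g/4-g/10>\epsilon$. The initial gap of $\varphi$ must therefore exceed $\Delta$. That gap is at most
$$
4g^2/L+\eta\alpha K+\eta^2/L\le(5+6\theta K)g^2/L .
$$
So $100(5+6\theta K)>K_0$, which proves (iii). ∎

#### The Backbone Gain Is Attained

The next construction uses the scale invariance of $\operatorname{msgn}$. Arbitrarily small gradients keep every agent far from the average iterate. We then place a large gradient at the average, where no agent observes it.

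**Lemma 6 (Backbone constraint).** We have $L\alpha(1+\Gamma)\lesssim\epsilon\sqrt\ell$.

*Proof.* Put $u=2\log(2T)$ and $\varrho=\alpha\Gamma/4$. By Lemma 5(ii), we may assume $\Gamma\ge4\sqrt u$. Since $r>NT$, we can label $NT+1$ diagonal entries of $X$ as $y_0$ and $y_{i,p}$, with $1\le i\le N$ and $p\in\mathbb Z/T\mathbb Z$.

**Step 1: choose the directions.** Fix $i$ and $t<T$. Let $s^{i,t}\in\{-1,0,1\}^N$ equal $1$ on the $\lfloor N/2\rfloor$ largest entries of row $i$ of $R_t$, and $-1$ on the $\lfloor N/2\rfloor$ smallest. Any remaining entry is zero. Then $Js^{i,t}=0$. If $\mu$ is a median of the row, then
$$
(R_ts^{i,t})_i=\sum_j|(R_t)_{ij}-\mu|\ge\tfrac12\|R_t\|_\infty .
$$
The inequality holds because the row sums to zero, so that $N|\mu|\le\sum_j|(R_t)_{ij}-\mu|$.

Prescribe $S_j^{k+1}$ as the diagonal matrix with $y_0$-entry $-1$ and $y_{i,p}$-entry $-s_j^{i,(p-k)\bmod T}$. Its other entries are zero. Let $\mathbf X^k$ be the trajectory that (6) assigns to these directions. Every $X_i^k$ has $y_0=\alpha k$, and every $\bar X^k$ has all $y_{i,p}=0$.

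For $k\ge T-1$ and $p\equiv k$, the definition of $T$ gives
$$
y_{i,p}(X_i^{k+1})=\alpha\sum_{t=0}^k(R_ts^{i,\,t\bmod T})_i\ge\alpha\Big(\frac12\cdot\frac56-\frac16\Big)\Gamma=\varrho. \tag{11}
$$

**Step 2: realize them with small gradients.** Since $W$ is invertible, we can define $\hat{\mathbf G}^0=\hat{\mathbf M}^1=W^{-1}\mathbf S^1$ and, for $k\ge1$,
$$
\hat{\mathbf M}^{k+1}=\hat{\mathbf M}^k+W^{-1}\mathbf S^{k+1}-\mathbf S^k,\qquad \hat{\mathbf G}^k=(\hat{\mathbf M}^{k+1}-\beta\hat{\mathbf M}^k)/\theta .
$$
For any $\eta>0$, the gradients $\eta\hat{\mathbf G}^k$ produce $\mathbf H^{k+1}=\eta\mathbf S^{k+1}$. The polar factors are then exactly the prescribed directions.

The points $X_i^0,\dots,X_i^{K-1}$ are distinct. Hence there is a smooth compactly supported function $\Omega_i$ with $\nabla\Omega_i(X_i^k)=\hat G_i^k$ for all $k<K$.

**Step 3: hide a gradient at the average.** Fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $d=\varrho/\sqrt u$ and
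$$
\Psi_i(X)=\vartheta\Big(\frac1u\log\sum_pe^{uy_{i,p}/\varrho}\Big),\qquad \phi(y)=c_1Ld^2\Big(1-\cos\frac{(y-\alpha T)_+}{d}\Big).
$$
Each matrix entry is bounded by the operator norm. The first two derivatives of log-sum-exp are a mean and a covariance. With respect to the operator norm, the first two derivatives of $\Psi_i$ are therefore $O(1/\varrho)$ and $O(u/\varrho^2)$.

It follows that the nonnegative function $\phi(y_0)\Psi_i(X)$ has smoothness constant
$$
O\big(c_1L(1+d/\varrho+d^2u/\varrho^2)\big).
$$
This is at most $L/2$ for a small universal constant $c_1$.

The gradient of $\phi\Psi_i$ vanishes at every $X_i^k$. For $k\le T$, both $\phi$ and $\phi'$ vanish there. For $k\ge T$, both $\Psi_i$ and $\nabla\Psi_i$ vanish by (11). On the other hand, $\Psi_i=1$ near every $\bar X^k$.

**Step 4: conclude.** Take $f_i=\phi\Psi_i+\eta\Omega_i$ with exact gradients. For small $\eta$, this instance lies in $\mathfrak F$, and the algorithm follows the prescribed trajectory.

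By (5) and Lemma 5, $K\ge2T+\Gamma$. Apply (10) with $\omega=\alpha/d=4\sqrt u/\Gamma$ and $k'=K-T$. We obtain
$$
\epsilon\ge\mathcal E_K\ge c_1Ld/8-O(\eta).
$$
Let $\eta\to0$ and use $u\le2\ell$. ∎

**Lemma 7 (Resonance).** We have $\chi\lesssim1+\Gamma$.

*Proof.* We may assume that the eigenvalue $\lambda$ is close enough to $1$ that $a(\lambda)\ge1/2$. Also, $|1-q(\lambda)|\lesssim1-\lambda$. For $|x|=1$ and $x\ne1$, we have $(1-x)^2=-x|1-x|^2$, so (2) gives
$$
|\hat\rho(x,w)|=|a(w)|\,\Big|1-q(w)+\frac{b(w)-|1-x|^2}{1-x}\Big|^{-1}. \tag{12}
$$

Suppose that $b(\lambda)\ne0$. Then there is no cancellation in (2). Summability forces the roots $z_1,z_2$ of $z^2-(1+q-b)z+q$, at $w=\lambda$, into the open unit disc. Hence $b(\lambda)=(1-z_1)(1-z_2)\in(0,4)$. Choosing $x$ with $|1-x|^2=b(\lambda)$ yields
$$
\Gamma\ge\sum_t|\rho_t(\lambda)|\ge\frac{|a(\lambda)|}{|1-q(\lambda)|}\gtrsim\chi .
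$$
If $b(\lambda)=0$, then $\rho_t(\lambda)=a(\lambda)q(\lambda)^t$, and the same inequality holds. ∎

Lemmas 5–7 and (3) give
$$
K\gtrsim K_0\Big(\frac1\theta+\frac{\chi+\Gamma}{\ell^{1/2}}+\frac{\tau}{\ell^{3/2}}\Big). \tag{13}
$$
If $1/\theta>\Lambda$, this already proves Theorem 2. From now on we assume $1/\theta\le\Lambda$.

#### Noise That Stalls the Average

Let $\xi_j^k$, for $k\in\mathbb Z$ and $1\le j\le N$, be i.i.d. scalars with mean zero and variance one. Define the stationary process
$$
Z_i^k=\sum_{t\ge0}\sum_jh_t(W)_{ij}\,\xi_j^{k-t}.
$$

**Lemma 8 (A biased median stalls the method).** Suppose that $\mathbb P(Z_1^0\le-z)\ge\frac12+\gamma$, where $0<z\le1$, $\log(1/z)\lesssim\ell$ and $\gamma\gtrsim1/\ell$. Then $\nu z\lesssim\epsilon/\gamma$.

*Proof.* Put $g=2\epsilon/\gamma$, and suppose for contradiction that $\nu_0z\ge2g$. Run the method on the linear function $gx$, with noise in the first coordinate. Use the errors $\nu_0\xi_j^k$ for $k\ge1$, and $\nu_0\theta\sum_{t\ge0}\beta^t\xi_j^{-t}$ for $k=0$. These errors are admissible, and they make the momentum stationary.

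The vector $\hat H^{k+1}=g\mathbf 1+\nu_0Z^k$ obeys the same tracking recursion as $H^{k+1}$ for $k\ge1$. It also has the same network mean. Hence
$$
H^{k+1}-\hat H^{k+1}=P^k(H^1-\hat H^1).
$$
Lemma 4 gives $\mathbb E\|H^1-\hat H^1\|_2\le2\nu_0\sqrt N$. Let $k_1=\lceil\chi\log(4\sqrt N/(\gamma z))\rceil\lesssim\chi\ell$. By Markov's inequality, with probability at least $1-\gamma$,
$$
|H_i^{k+1}-\hat H_i^{k+1}|<\nu_0z/2\quad\text{for all $i$ and all } k\ge k_1 .
$$

Let $F_k$ be the fraction of agents with $Z_i^k>-z$. This sequence is stationary, and transitivity gives $\mathbb EF_k\le\frac12-\gamma$. The maximal ergodic inequality states that
$$
\mathbb P\Big(\sup_{s\ge1}\frac1s\sum_{k=k_1}^{k_1+s-1}F_k>\frac12\Big)\le2\,\mathbb EF_{k_1}\le1-2\gamma .
$$

With probability at least $\gamma$, the tracking estimate holds and all these running averages are at most $1/2$. On this event, for $k\ge k_1$, every agent with $Z_i^k\le-z$ has $S_i^{k+1}=-1$. Thus $\bar S^{k+1}\le2F_k-1$, and $x_i^k\ge-\alpha(k_1+\Gamma)$ for all $i$ and $k$.

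By (5) and Lemmas 5(ii) and 7, we have $g^2\le L\Delta$ and $\alpha(k_1+\Gamma)\le\Delta/(2g)$. On the same event, the run on the ramp of slope $g$ therefore never leaves the linear part. This gives $\mathcal E_K\ge\gamma g=2\epsilon$, a contradiction. ∎

We apply this lemma to *Poisson noise of rate $p$*, meaning $\xi=(\Pi-p)/\sqrt p$ with $\Pi\sim\mathrm{Poisson}(p)$.

**Lemma 9 (Statistical term).** We have $\nu^2/(N\epsilon^2)\lesssim(\chi+1/\theta)\ell$.

*Proof.* By (9), $\|h_t(W)\|_\infty\le\sqrt N(t+1)\max\{\beta,\lambda\}^t$. So there is an integer $T_1\lesssim(\chi+1/\theta)\ell$ with $\sum_{t\ge T_1}\|h_t(W)\|_\infty\le1/16$.

Use Poisson noise of rate $p=1/(8NT_1)$. The weights $h_t(W)_{1j}$ sum to $\sum_th_t(1)=1$. Hence
$$
Z_1^0=-\sqrt p+p^{-1/2}\sum_{t,j}h_t(W)_{1j}\Pi_j^{-t}.
$$
With probability at least $7/8$, all counts with $t<T_1$ vanish. By Markov's inequality, the remaining terms contribute at most $\sqrt p/2$ with probability at least $7/8$. Apply Lemma 8 with $z=\sqrt p/2$ and $\gamma=1/4$. ∎

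For the mixed term, we need a median bias comparable to the standard deviation.

**Lemma 10 (Median of a nonnegative filter).** Let $u_l\ge0$ satisfy $\sum_lu_l^2=1$ and $U=\sum_lu_l<\infty$. Put $\delta=1/(2+\log U)$. For i.i.d. Poisson noise of some rate,
$$
\mathbb P\Big(\sum_lu_l\xi_l\le-\frac{\delta^{3/2}}{90}\Big)\ge\frac12+\frac\delta{16}.
$$

*Proof.* Let $\Pi_l$ be independent unit-rate Poisson processes. Then $Y_p=\sum_lu_l(p-\Pi_l(p))$ is a Lévy process with no positive jumps and non-monotone paths. Its Laplace exponent is
$$
\psi(s)=\log\mathbb Ee^{sY_1}=\sum_l(e^{-su_l}-1+su_l),
$$
which is strictly increasing on $(0,\infty)$.

For such a process, the measure $\int_0^\infty e^{-\psi(s)p}\,\mathbb P(Y_p\in dy)\,dp$ has density $e^{-sy}/\psi'(s)$ on $y>0$ [16, Corollary 8.9]. If $\mathbf e$ is an independent exponential time of rate $\psi(s)$, it follows that
$$
\mathbb P(Y_{\mathbf e}>y)=\frac{\psi(s)}{s\psi'(s)}e^{-sy}. \tag{14}
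$$

We have $\psi(1)\ge1/e$, because $e^{-x}-1+x\ge x^2/e$ on $[0,1]$. Also, $\psi(s)\le Us$ and $\delta\le1/2$. Hence $\psi(s)/s^{2-\delta}$ attains its maximum over $[1,\infty)$ at some $s$. At that point,
$$
s\psi'(s)\le(2-\delta)\psi(s),\qquad \psi(s)\ge s^{2-\delta}/e .
$$
The second inequality implies $s^{1-\delta}\le eU$. Therefore $s^\delta\le e$ and $\psi(s)\ge s^2/e^2$.

Take $y=\delta/(8s)$. The probability in (14) is then at least $(1-\delta/8)/(2-\delta)\ge\frac12+\frac\delta8$. Moreover, $\mathbf e>16/(\delta\psi(s))$ has probability at most $\delta/16$. So some $p\in(0,16/(\delta\psi(s))]$ satisfies $\mathbb P(Y_p>y)\ge\frac12+\frac\delta{16}$. Finally, $y/\sqrt p\ge\delta^{3/2}/(32e)\ge\delta^{3/2}/90$. ∎

**Lemma 11 (Mixed term).** We have $K\gtrsim K_0\,(\nu/\epsilon)\sqrt{\kappa/N}\,\ell^{-9/2}$.

*Proof.* Assume $\nu>0$. Put $\theta_1=c_2/(\chi\ell^4)$, where $c_2$ is a small universal constant.

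**Case 1: $\theta\le\theta_1$.** We compare $h_t$ with $\tilde h_t(w)=\theta\beta^tw^{t+1}$. The weights $\tilde h_t(W)_{1j}$ are nonnegative and sum to one. By transitivity, their sum of squares is
$$
v^2=\frac{\theta^2}N\sum_{j=1}^N\frac{w_j^2}{1-\beta^2w_j^2}\ge\frac\theta{2N}+\frac{\theta^2\kappa}{3N}.
$$
Here we used $\theta\le1-w_j^2$ for $j\ge2$. The difference of the two filters satisfies
$$
\sum_t(h_t-\tilde h_t)(w)x^t=-\frac{\theta^2w(1-w)x}{(1-wx)(1-\beta wx)(1-\beta x)} .
$$
It vanishes at $w=1$. For $0<w\le\lambda$, the first two factors of the denominator have modulus at least $1-w$ on the unit circle. Parseval's identity gives $\sum_t(h_t-\tilde h_t)(w)^2\le\theta^3w^2/(1-w)^2$.

Replacing $h$ by $\tilde h$ therefore changes $Z_1^0$ by a centered variable of variance at most
$$
2\theta\chi\cdot\theta^2\kappa/N\le6\theta\chi v^2 .
$$

Apply Lemma 10 to the weights $\tilde h_t(W)_{1j}/v$. Their sum is $1/v\le\sqrt{2N\Lambda}$, so $\delta\gtrsim1/\ell$. By Chebyshev's inequality, the replacement error exceeds $v\delta^{3/2}/180$ with probability $O(\theta\chi/\delta^3)$. This is at most $\delta/32$ when $c_2$ is small.

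Lemma 8 now applies with $z=v\delta^{3/2}/180$ and $\gamma=\delta/32$. It gives $\nu\theta\sqrt{\kappa/N}\lesssim\epsilon\ell^{5/2}$. Combine this with $K\gtrsim K_0/\theta$.

**Case 2: $\theta>\theta_1$.** Fix $w=w_j$ with $j\ge2$, and put $\mu=1-w$. By (9), $h_t(w)\ge\theta w(1-t(\mu+\theta))$. Summing over $t\le1/(2(\mu+\theta))$ gives
$$
\sum_{t\le\chi/2}h_t(w)^2\ge\frac{\theta^2w^2}{8(\mu+\theta)}\ge\frac{\theta_1^2w^2}{16\mu}.
$$
The last step uses monotonicity in $\theta$ and $\theta_1\le\mu$.

Run the method on $gx$ with $g=4\epsilon$. At times $k\ge1$, add independent $\mathcal N(0,\nu_0^2/2)$ errors to the second and third coordinates. Each tracker then has the form $(g,V)$, where $V\in\mathbb R^2$ is a centered isotropic Gaussian. For $k\ge\chi$, the coordinate variance of $V$ in $H_i^{k+1}$ is at least
$$
s^2=\nu_0^2\theta_1^2\kappa/(32N).
$$
The first coordinate of each direction lies in $(0,1]$. For $k\ge\chi$, its mean is at most $g\,\mathbb E\|V\|_2^{-1}\le2g/s$. Thus $\bar x^k$ is decreasing, and
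$$
\mathbb E[-\bar x^K]\le\alpha(\chi+1)+2\alpha Kg/s .
$$

Let $D=\Delta/(2g)$. By (5) and Lemmas 5(ii) and 7, $\alpha(\chi+1+\Gamma)\le D/8$. Suppose that also $2\alpha Kg/s\le D/8$. Then $\bar x^K\ge-D/2$ with probability at least $1/2$. On this event, all agents stay in the linear part of the ramp. Hence $\mathcal E_K\ge2\epsilon$ on the ramp, a contradiction.

It follows that $K\gtrsim\Delta s/(\alpha\epsilon^2)$. Lemmas 6 and 7 give $1/\alpha\gtrsim L\chi/(\epsilon\sqrt\ell)$, and the claim follows. ∎

*Proof of Theorem 2.* Inequality (13) accounts for the terms $1+\tau+\Gamma$ of $\Lambda$. Together with Lemma 9, it accounts for $\nu^2/(N\epsilon^2)$. Lemma 11 accounts for the remaining term. Each loses a factor of at most $\ell^5$. ∎

### 4.5 Backbone Choices

The backbone enters $\Lambda$ only through $\Gamma$. By Lemma 7 and (3), no fixed backbone improves on plain gossip by more than logarithmic factors in the setting of Theorem 2. Some backbones are much worse.

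Call $W$ *lazy* if $W_{ii}\ge2/3$ for all $i$. Then $W\succeq I/3$, and $\kappa$ is comparable to Kemeny's constant $\sum_{j\ge2}(1-w_j)^{-1}$. In particular, $\chi\lesssim\kappa$.

**Proposition 1 (Backbone gains).** Let $W\succeq0$.

1. Every standard backbone has $\Gamma\lesssim\chi\sqrt{\min\{r,N\}}$. If $W$ is lazy and vertex-transitive, then $\Gamma\lesssim\sqrt{\chi\kappa}$, and one may take $T\lesssim\chi\log(N\chi)$.
2. Gossip has $\Gamma=\tau\lesssim\chi\log N$. ATC-GT has $\Gamma\lesssim\chi\log^3N$.
3. For each prime $N\equiv1\pmod4$, there is a lazy vertex-transitive $W$ with $\chi\asymp N$ on which ED/D² and EXTRA have $\Gamma\gtrsim\sqrt N\chi$ whenever $r\ge N$.
4. Fix any backbone with $b'(1)\ne0$, such as ED/D² or EXTRA. There are $c_3>0$ and arbitrarily large lazy vertex-transitive networks, of bounded degree and with $\lambda\le3/4$, on which $\Gamma\gtrsim N^{c_3}$ whenever $r\ge N$.

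*Proof.* **Part 1.** For gossip, ATC-GT and ED/D², formula (2) gives, respectively,
$$
\rho_t(w)=w^{t+1},\qquad w^{t+1}-t(1-w)w^t,\qquad w^t\cos((t+1)\arccos w).
$$
For EXTRA, put $v=(1+w)/2$ and $\cos\omega=(1+v)/2$. Then
$$
\rho_t(w)=v^{t+1}\Big(\cos t\omega-\frac{(v+2)\sqrt{1-v}}{v\sqrt{3+v}}\sin t\omega\Big).
$$
The fraction is at most $2$ for $v\in[1/2,1]$. In all four cases,
$$
|\rho_t(w)|\le3e^{-t(1-w)/2}\qquad(0\le w\le1). \tag{15}
$$
This gives the first bound on $\Gamma$. It also gives the bound on $T$, since $\|R_0\|_2\ge1/3$ for lazy $W$.

Under transitivity, $\|R_t\|_\infty\le\|R_t\|_F$. By (15) and Cauchy–Schwarz,
$$
\Gamma\le3\sum_te^{-t/(4\chi)}\Big(\sum_{j\ge2}e^{-t(1-w_j)/2}\Big)^{1/2}\lesssim\sqrt{\chi\kappa}.
$$

**Part 2.** The claim for gossip is (3). For ATC-GT, fix $i$ and $u\in[-1,1]^N$, and consider the polynomial
$$
F(z)=e_i^\top(I-z(I-W))^{t+1}u .
$$
For $z\in[0,1]$, the matrix is stochastic, so $|F(z)|\le1$. For complex $z$ with $|z-1|\le1$, it is a Euclidean contraction, so $|F(z)|\le\sqrt N$.

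Truncate the Taylor series of $F$ at $1$ after degree $d=\lceil\log_2\sqrt N\rceil$. By Cauchy's estimate, the truncation is bounded by $2$ on $[1/2,1]$. Markov's polynomial inequality then gives $|F'(1)|\le8d^2$.

Therefore $(t+1)\|(I-W)W^t\|_\infty\le8d^2$, and $\|R_t\|_\infty\le2+8d^2$. Use this bound for $t\le\chi\log N$, and (15) for larger $t$.

**Part 3.** Let $\mathcal S_{ij}$ be the Legendre symbol of $i-j$ modulo $N$. This is the Paley matrix. It is symmetric, has zero diagonal, and satisfies $\mathcal S\mathbf 1=0$ and $\mathcal S^2=N(I-J)$. Put
$$
W=(1-\delta)I+\delta(J+\mathcal S/N),\qquad \delta=c_4/N,
$$
where $c_4$ is a small constant. The nontrivial eigenvalues are $w_\pm=1-\delta\pm\delta/\sqrt N$, with equal multiplicities. For $|x|=1$, transitivity gives
$$
\Gamma\ge\Big|\sum_tx^t(R_t\mathcal S)_{11}\Big|=\frac{N-1}{2\sqrt N}\,|\hat\rho(x,w_+)-\hat\rho(x,w_-)| .
$$
Choose $x$ with $|1-x|^2=b(w_+)\asymp\delta$. By (12), $|\hat\rho(x,w_+)|\asymp1/\delta\asymp\chi$. At $w_-$, the fraction in (12) has magnitude of order $\sqrt{\delta/N}=\delta/\sqrt{c_4}$. For small $c_4$, it follows that $|\hat\rho(x,w_-)|\le|\hat\rho(x,w_+)|/2$. This proves the claim.

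**Part 4.** Let $w_0=1-\eta e^{\mathrm i\pi/4}$. At $w_0$, the roots of $z^2-(1+q-b)z+q$ are
$$
1\pm\sqrt{b'(1)\eta e^{\mathrm i\pi/4}}+O(\eta).
$$
The square root has a nonzero real part. Fix a small $\eta>0$ such that $a(w_0)\ne0$, one root $z_1$ has $|z_1|>1$, and $\omega=3w_0-2$ has $|\omega|<1$. If $z_2$ is the other root, then (2) gives
$$
\rho_{t+1}(w_0)-z_2\rho_t(w_0)=a(w_0)(z_1-1)z_1^t. \tag{16}
$$

Fix a prime $p\equiv1\pmod4$ with $p>64$ and $(p+1)|\omega|+1\le p$. By [17], there are arbitrarily large $(p+1)$-regular Cayley graphs with girth at least $\frac23\log_pN$ and nontrivial adjacency eigenvalues of magnitude at most $2\sqrt p$. Let $W$ be $\frac23I$ plus one third of the normalized adjacency matrix. Then $\lambda\le3/4$.

We test against the classical radial eigenfunction of the regular tree. Define $\varphi_0=1$, $\varphi_1=\omega$ and
$$
p\varphi_{s+1}=(p+1)\omega\varphi_s-\varphi_{s-1}.
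$$
By induction, $|\varphi_s|\le1$. The vector $u_j=\varphi_{\operatorname{dist}(1,j)}$ satisfies $(Wu)_j=w_0u_j$ within distance $d=\lfloor\mathrm{girth}/2\rfloor-2$ of vertex $1$.

Hence $(\rho_t(W)u)_1=\rho_t(w_0)$ whenever $\deg\rho_t\le d$. For such $t$, we have $\|R_t\|_\infty\ge|\rho_t(w_0)|-1$. Since $\deg\rho_t\lesssim t+1$, we may apply (16) with $t\asymp\log N$. This gives $\Gamma\gtrsim N^{c_3}$. ∎

Now take $\sigma=0$, with $r$ and $\epsilon$ satisfying (5). On the networks of part 4, optimally tuned ED/D² and EXTRA need $N^{\Omega(1)}L\Delta/\epsilon^2$ iterations. Gossip and ATC-GT need only $\widetilde O(L\Delta/\epsilon^2)$. On the networks of part 3, the ratio of the complexities is $\widetilde\Theta(\sqrt N)$. The bound in [2] is consistent with these separations, because its factor $r$ absorbs them.

### 4.6 The Onset of Linear Speedup

The *transient time* is the horizon beyond which the complexity has the centralized order $L\Delta\nu^2/(N\epsilon^4)$. We normalize $L\Delta\asymp\nu^2$ to isolate the effect of the network.

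**Corollary 2 (Transient time).** On a lazy vertex-transitive network, every standard backbone has transient time $O(N\kappa^2)$ on $\mathfrak F$. When $r>NT$, with $T$ as in Proposition 1, this is sharp up to logarithmic factors.

*Proof.* Put $s=\nu^2/(N\epsilon^2)$. Then $K_0\asymp Ns$, and the centralized iteration count is of order $Ns^2$. Proposition 1 gives $1+\tau+\Gamma\lesssim\kappa$, so
$$
s+\sqrt{\kappa s}\le\Lambda\lesssim s+\kappa .
$$
For $s\ge\kappa$, Corollary 1 attains the centralized count.

For $s<\kappa$, condition (5) still holds as long as $s$ exceeds $\kappa/N$ by a polylogarithmic factor. Throughout this range, Theorem 2 forces a slowdown of order at least $\sqrt{\kappa/s}/\ell^5$. ∎

For comparison, the bound of [3] gives transient time $O(N\tau^4+N^3\chi^2)$. With the usual nearest-neighbor weights, the two estimates are as follows.

| Network | $\chi$ | $\kappa$ | From [3] | Corollary 2 |
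|---|---|---|---|---|
| Ring | $N^2$ | $N^2$ | $N^9$ | $N^5$ |
| Two-dimensional torus | $N$ | $N\log N$ | $\widetilde O(N^5)$ | $N^3\log^2N$ |
| Expander | $1$ | $N$ | $N^3$ | $N^3$ |

## 5 Conclusion

Once momentum is tuned, the costs of tracking and consensus in SUDA–Muon add. The resulting upper bound holds on every network allowed in [2]. On positive definite vertex-transitive networks, each of its terms is necessary up to logarithms. The backbone acts through its row-sum gain $\Gamma$, which can differ by a power of $N$ between backbones whose Euclidean contraction rates are comparable.

The lower bound concerns recursion (1) with constant parameters, exact polar factors and the averaged criterion $\mathcal E_K$, under condition (5). Closing the logarithmic gap remains open. So does finding matching bounds for small matrices, irregular networks and time-varying parameters.
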